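# Poisoning the PGM-index without Knowing Its Error Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of the PGM-index is governed by the number of segments in an optimal piecewise linear approximation (PLA) with error parameter $\varepsilon$. Sato, Aumüller, and Matsui showed that poison keys tailored to $\varepsilon$ can greatly inflate this number. We ask how much an attacker must lose when one poison set has to work for every $\varepsilon\in\{1,\dots,E\}$, each time competing with the best attack for that value. We prove that the worst-case loss is a factor of $\Theta(\log E/\log\log E)$. The upper bound is deterministic, takes polynomial time, and holds for every key set and budget. The lower bound also holds against randomized attackers. At a constant poisoning rate, the loss falls to $O(\sqrt{1+\log E/\log 2g})$, where $g$ is the number of unused integers per poison key. This is tight for every key set that compresses polynomially better than a B-tree. Tightness follows from an inequality that bounds the segment counts of any key set at all scales together. Consequently, at a constant poisoning rate on sparse keys, hiding or retuning $\varepsilon$ gains only a constant factor against the optimal attack.

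## 1 Introduction

A learned index replaces a search tree with a model that predicts the rank of a key. The PGM-index [1] uses a PLA with the fewest segments subject to a maximum error $\varepsilon$. On typical data, it needs far fewer segments than a B-tree needs leaves.

Sato, Aumüller, and Matsui [2] showed that this advantage is fragile. With 10% additional keys, their PGM-attack multiplies the segment count by up to 120. It takes $\varepsilon$ as input, and their measurements show that a wrong guess can cost more than half of the effect [2, Table 6].

This suggests a cheap defense. The administrator can keep $\varepsilon$ secret, draw it at random, or tune it after the data have arrived. Testing an attack built for the wrong $\varepsilon$ does not measure the value of this defense, because the attacker could instead target all values at once. We ask: **how close to optimal can a single poison set be for every $\varepsilon$ simultaneously?** We call the unavoidable loss the *price of not knowing $\varepsilon$*.

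There are about $\log E$ scales between $1$ and $E$, so dividing the budget among them suggests a price of $\log E$. Improving on this raises two difficulties. First, the optimal attack exploits regions where the legitimate keys already have error close to $\varepsilon$, and these regions change with $\varepsilon$. Second, attacks interfere: keys inserted for one scale can repair the damage done at another. We handle both by placing poison keys in nested patterns, so that each key serves many scales.

**Contributions.**

- We determine the worst-case price to be $\Theta(\log E/\log\log E)$ (Section 3).
- At a constant poisoning rate, we determine the price, up to a constant factor, for every compressible key set. It ranges from $\Theta(\sqrt{\log E})$ for dense keys to $\Theta(1)$ for sparse keys (Section 4).
- We prove a multiscale bound on the size of optimal PLAs. On dense keys, it improves the worst-case bound $n/(2\varepsilon)$ of [1] by an unbounded factor at most scales (Section 4.3).
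- For sparse keys, we give an explicit attack with small constants. On the Uniform benchmark of [2], one poison set provably reaches 63% of the reported white-box count at all four tested values of $\varepsilon$. The best single set reported there reaches 43% (Section 5).

## 2 Preliminaries

### 2.1 PLA Algorithm

A *key set* $X$ is a finite set of integers. Its rank function is $r_X(x)=|\{y\in X:y\le x\}|$ for $x\in\mathbb R$. A *segment* is a run of successive keys on which $r_X$ is within $\varepsilon$ of some line. Let $m(X,\varepsilon)$ be the minimum number of segments that partition $X$, with $m(\emptyset,\varepsilon)=1$. This is $m_{\mathrm{opt}}$ in [2].

The count $m(X,\varepsilon)$ is non-increasing in $\varepsilon$. It is attained by the greedy algorithm that extends each segment as far as possible, which runs in linear time [1, 3]. For integer $\varepsilon$, a constant fits any $2\varepsilon+1$ successive keys, so

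$$m(X,\varepsilon)\le\lceil |X|/(2\varepsilon+1)\rceil. \tag{1}$$

For a function $\varphi$ and a set $S$, write

$$\operatorname{err}(\varphi;S)=\inf_{\ell\text{ affine}}\ \sup_{x\in S}|\varphi(x)-\ell(x)|.$$

### 2.2 Threat Model

We use the model of [2], except that the attacker knows only that $\varepsilon\in[E]=\{1,\dots,E\}$. The attacker knows the set $K$ of $n$ legitimate keys. A *free slot* is an integer between $\min K$ and $\max K$ that is not in $K$. There are $f$ free slots. A *poison set* consists of at most $\lambda$ free slots, where without loss of generality $1\le\lambda\le f$. The white-box optimum is

$$\mathrm{OPT}(\varepsilon)=\max_P\, m(K\cup P,\varepsilon).$$

> **Definition 1 (Price of Not Knowing $\varepsilon$).** With $P$ ranging over poison sets and $\mathcal D$ over distributions on poison sets, let
> $$\Pi_E=\min_P\max_{\varepsilon\in[E]}\frac{\mathrm{OPT}(\varepsilon)}{m(K\cup P,\varepsilon)},\qquad \Pi^{\mathrm{rand}}_E=\min_{\mathcal D}\max_{\varepsilon\in[E]}\frac{\mathrm{OPT}(\varepsilon)}{\mathbb E_{P\sim\mathcal D}\,m(K\cup P,\varepsilon)}.$$

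The first quantity models a defender who chooses $\varepsilon$ after seeing the poisoned data. The second models a defender who fixes a secret $\varepsilon$ in advance. Clearly $1\le\Pi_E^{\mathrm{rand}}\le\Pi_E$. We bound $\Pi_E$ from above and $\Pi_E^{\mathrm{rand}}$ from below, so our results cover both defenders.

### 2.3 Basic Properties of the Segment Count

The following facts are proved in Appendix A.1. Part (c) is a cruder, two-sided form of [2, Theorem 5].

> **Lemma 1.** Let $X,X'$ be key sets, let $\varepsilon\ge0$, and let $k\ge1$ be an integer.
>
> (a) $\mathbb R$ can be partitioned into at most $2m(X,\varepsilon)+1$ intervals, on each of which $r_X$ is within $\varepsilon+\frac12$ of a line.
>
> (b) If $N$ disjoint compact intervals $I$ satisfy $\operatorname{err}(r_X;I)>\varepsilon+\frac12$, then $m(X,\varepsilon)\ge N/2$.
>
> (c) $m(X,\varepsilon)\le m(X',\varepsilon)+2|X\triangle X'|$.
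>
> (d) $m(X,\varepsilon+k)\le 3m(X',\varepsilon)+|X\triangle X'|/(2k)$.
>
> (e) If $X\cap X'=\emptyset$, then $m(X\cup X',2\varepsilon+1)\le 2m(X,\varepsilon)+2m(X',\varepsilon)+1$.

The next lemma quantifies the observation in [2] that a tight cluster of about $2\varepsilon$ keys ends a segment.

> **Lemma 2.** Suppose $s\ge2$ successive keys span a distance $w$, and the next key is at distance at least $\Delta$ from the first of them. If $s-1-sw/\Delta>2\varepsilon$, then every PLA has a segment ending at one of these $s$ keys.

*Proof.* Otherwise one line fits all $s+1$ key-rank points. The chord from the first point to the last is then within $\varepsilon$ of this line, and hence within $2\varepsilon$ of the $s$-th point. But that point lies at least $s-1-sw/\Delta$ above the chord. ∎

## 3 The Worst-Case Price

### 3.1 An Attack for All Error Parameters

> **Theorem 1.** For every $K$ and $\lambda$, and every $E\ge3$,
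> $$\Pi_E=O(\log E/\log\log E),$$
> with an absolute constant. A poison set attaining this bound can be computed deterministically with a number of arithmetic operations polynomial in $n$, $\lambda$, and $E$.

The main tool is the following lemma. An interval whose error is already close to the allowed maximum acts as a *pin*: it nearly fixes the value of a fitting line at some point. Three pins leave the line almost no freedom.

> **Lemma 3 (Three Pins).** Let $I_1,I_2,I_3$ be disjoint compact intervals in left-to-right order, possibly single points, with union $S$. Let $\varphi$ be bounded on $S$, with $\operatorname{err}(\varphi;I_i)\ge w$ for each $i$. Let $\varphi'=\varphi$ on $I_1\cup I_3$ and $\varphi'=\varphi+\Delta$ on $I_2$. Then
> $$\max\{\operatorname{err}(\varphi;S),\operatorname{err}(\varphi';S)\}\ge w+|\Delta|/4.$$

*Proof.* Suppose lines $\ell$ and $\ell'$ are within $\eta$ of $\varphi$ and $\varphi'$ on $S$. Put $\Delta_1=\Delta_3=0$ and $\Delta_2=\Delta$. On $I_i$, both $\ell$ and $\ell'-\Delta_i$ are within $\eta$ of $\varphi$. If these two lines differ by at least $\sigma$ throughout $I_i$, their average is within $\eta-\sigma/2$ of $\varphi$ there, so $\sigma\le2(\eta-w)$. Hence some $y_i\in I_i$ satisfies

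$$|(\ell'-\ell)(y_i)-\Delta_i|\le2(\eta-w).$$

Since $\ell'-\ell$ is affine and $y_1<y_2<y_3$, the cases $i=1,3$ give $|(\ell'-\ell)(y_2)|\le2(\eta-w)$. The case $i=2$ then gives $|\Delta|\le4(\eta-w)$. ∎

Moving $\Delta$ poison keys across the middle pin changes the rank function in exactly this way. Where they lie between the pins does not matter, so the same keys can be arranged to serve a smaller scale as well.

*Proof Sketch of Theorem 1.* We estimate the cost $t(\varepsilon)\le E+1$, in poison keys, of one segment in the optimal attack. Values of $\varepsilon$ whose costs agree within a factor of about $2^d$ form one *job*, so there are $O(1+(\log E)/d)$ jobs. After discarding values for which every poison set is good enough, all values in a job can share their pins. A depth-$d$ recursion on Lemma 3 then serves the whole job with the same keys. We give each job a $\Theta(2^{-d})$ share of the budget and choose $2^d\approx(\log E)/d$. Jobs are arranged from coarse to fine, so that later jobs barely disturb earlier ones. Appendix A.2 gives the full proof.

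### 3.2 A Matching Lower Bound

> **Theorem 2.** Let $k\ge2$ be an integer with $k^{k+1}\le E$. There exist $K$ and $\lambda$ with $\Pi_E^{\mathrm{rand}}\ge k/15$. Hence the worst-case price is $\Theta(\log E/\log\log E)$ in both models.

*Proof.* Let $\lambda=4k^{k+2}$ and $\Delta=(2E+2)^2$. For $j\in[k]$, define

$$\varepsilon_j=k^{j+1},\qquad a_j=\varepsilon_j-k^j,\qquad N_j=\frac{\lambda}{4k^j}\ge k^2.$$

The set $K$ consists of runs of consecutive integers starting at $0,\Delta,2\Delta,\dots$. The first $N_1$ runs form $K_1$, the next $N_2$ form $K_2$, and so on. Each run of $K_j$ has $2a_j$ keys. Thus $m(K_j,0)\le N_j$, and a line of slope $2a_j/\Delta$ shows that $m(K_j,a_j)=1$.

An attacker who knows $\varepsilon_j$ extends the first $N_j-1$ runs of $K_j$ to length $2\varepsilon_j+2$. This costs at most $4k^j$ keys per run. Lemma 2 gives $\mathrm{OPT}(\varepsilon_j)\ge N_j$.

Now fix any poison set $P$. Cut $K\cup P$ just before each $\min K_i$, and let $\lambda_i$ count the poison keys in the part containing $K_i$. By Lemma 1(d), the number of segments this part needs at error $\varepsilon_j$ is at most

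- $3+\lambda_j/(2k^j)$ if $i=j$;
- $3+\lambda_i/\varepsilon_j$ if $i<j$, because $a_i\le\varepsilon_j/2$;
- $3N_i+\lambda_i/(2\varepsilon_j)$ if $i>j$.

We have $3k\le3N_j/k$, $\lambda/\varepsilon_j=4N_j/k$, and $\sum_{i>j}N_i\le2N_j/k$. Therefore

$$\frac{m(K\cup P,\varepsilon_j)}{\mathrm{OPT}(\varepsilon_j)}\le\frac{2\lambda_j}{\lambda}+\frac{13}{k}.$$

These $k$ ratios sum to at most $15$. Under any distribution on $P$, one of them has expectation at most $15/k$. ∎

## 4 The Price at a Constant Poisoning Rate

### 4.1 Problem Setting

The instances in Theorem 2 have poisoning rate $\lambda/n=\Theta(1/k^2)$. We now fix the rate, as in the 1% and 10% experiments of [2]. The price then depends on the available room,

$$g=f/\lambda\ge1.$$

> **Theorem 3.** Fix $\alpha,A,\delta>0$, and suppose $\lambda\ge\alpha n$. Let
> $$\Psi=\sqrt{1+\frac{\log E}{\log 2g}}.$$
> Then $\Pi_E=O(\Psi)$ for every $K$. If, in addition, $E\le\lambda$ and
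> $$m(K,\varepsilon)\le1+An/\varepsilon^{1+\delta}\quad\text{for all integers }1\le\varepsilon\le\sqrt E, \tag{2}$$
> then $\Pi_E^{\mathrm{rand}}=\Omega(\Psi)$. The constants depend only on $\alpha$, $A$, and $\delta$.

Condition (2) says that the clean index beats (1) by some power of $\varepsilon$. It holds for evenly spaced keys, and it includes the $n/\varepsilon^2$ behavior of random keys [4, 5]. The two bounds come from an attack and an inequality, which we present first.

### 4.2 The Cascade Attack

> **Theorem 4.** Let $1\le E_0\le E$ be integers, and put
> $$H=\lceil\log_{4/3}(2E/E_0)\rceil,\qquad \beta=\min\Big\{\tfrac12,\sqrt{\ln(2g)/H}\Big\}.$$
> For every $K$ and $\lambda$, some poison set $P$ satisfies
> $$m(K\cup P,\varepsilon)\ge\frac{\beta\lambda}{4096\,\varepsilon}\quad\text{for all }E_0\le\varepsilon\le E.$$

*Proof Sketch.* Repeatedly halve a block of free slots and divide its poison keys in the ratio $(1+\beta):(1-\beta)$. Lemma 3 selects the heavier side. The imbalance could overfill some blocks, but the second moment of the density grows by a factor of at most $1+\beta^2$ per level. Half of the poison keys therefore take part at every scale. Appendix A.3 gives the full proof.

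Taking $E_0=E=\varepsilon$ gives $H=3$ and $\beta>0.48$. Hence, for every $K$ and every integer $\varepsilon\ge1$,

$$\mathrm{OPT}(\varepsilon)\ge\lambda/(10^4\varepsilon). \tag{3}$$

### 4.3 A Multiscale Upper Bound on the Segment Count

> **Theorem 5.** Let $X$ have $N+1\ge2$ keys. Let $\mathrm{AM}$ and $\mathrm{GM}$ be the arithmetic and geometric means of its $N$ gaps. Then
> $$\sum_{\varepsilon\in\{1,2,4,\dots\}}\left(\frac{\varepsilon\,(m(X,\varepsilon)-1)}{N}\right)^2\le128\ln\frac{\mathrm{AM}}{\mathrm{GM}}.$$

*Proof Sketch.* Bisect the keys recursively by rank. Each imbalance between the lengths of two halves contributes quadratically to a telescoping sum with total $N\ln(\mathrm{AM}/\mathrm{GM})$. These imbalances control the errors of the chords, which in turn control the number of segments. Appendix A.4 gives the full proof.

Integer keys have $\mathrm{GM}\ge1$, which gives the following.

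> **Corollary 1.** Let $X$ have $N+1$ keys with $\max X-\min X\le U$. Among any $L$ distinct powers of two, some $\varepsilon$ satisfies
> $$m(X,\varepsilon)\le1+\frac N\varepsilon\sqrt{\frac{128\ln(U/N)}{L}}.$$

A key set with $U=O(N)$ can match (1) up to a constant at any one scale, by (3). Theorem 5 shows that it can do so at only a bounded number of dyadic scales.

*Proof of Theorem 3.* By (1), $\mathrm{OPT}(\varepsilon)\le1+(1+1/\alpha)\lambda/(2\varepsilon)$. Theorem 4 with $E_0=1$, together with $m\ge1$, gives

$$\Pi_E\le1+2048(1+1/\alpha)/\beta=O(\Psi).$$

For the lower bound, we may assume that $E$ is large, since $\Pi_E^{\mathrm{rand}}\ge1$. Let $\mathcal E$ be the set of powers of two in $[E^{1/4},E^{1/2}]$. Then $|\mathcal E|=\Omega(\log E)$, and $4\varepsilon\le E$ for $\varepsilon\in\mathcal E$. For any poison set $P$ and any $\varepsilon\in\mathcal E$, Lemma 1(e) and (2) give

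$$m(K\cup P,4\varepsilon)\le5+2An/\varepsilon^{1+\delta}+2(m(P,\varepsilon)-1).$$

Using (3) and $E\le\lambda$, we obtain

$$\frac{m(K\cup P,4\varepsilon)}{\mathrm{OPT}(4\varepsilon)}\le4\cdot10^4\left(5E^{-1/2}+\frac{2A}{\alpha}E^{-\delta/4}+\frac{2\varepsilon(m(P,\varepsilon)-1)}{\lambda}\right). \tag{4}$$

The set $P$ has fewer than $\lambda$ gaps, of total length at most $U=n+f\le(g+1/\alpha)\lambda$. The function $s\mapsto s^2\ln(3U/s)$ is increasing on $(0,U]$. Hence Theorem 5, applied to $P$, gives

$$\sum_{\varepsilon\in\mathcal E}\left(\frac{\varepsilon(m(P,\varepsilon)-1)}{\lambda}\right)^2\le128\ln\frac{3U}{\lambda}=O(\log2g).$$

This is trivially true if $|P|\le1$. By Cauchy–Schwarz, the average of (4) over $\mathcal E$ is $O(\sqrt{\log 2g/\log E})$. The bound holds for every $P$, and so it holds in expectation. Thus $\Pi_E^{\mathrm{rand}}=\Omega(\sqrt{\log E/\log2g})$. Combining this with $\Pi_E^{\mathrm{rand}}\ge1$ proves the claim. ∎

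## 5 Poisoning Sparse Key Sets

By Theorem 3, the price at a constant poisoning rate is $O(1)$ once $g\ge E^{\Omega(1)}$. When the candidates for $\varepsilon$ form a doubling sequence and there is enough room, a direct construction has much better constants.

> **Theorem 6.** Let $\varepsilon_0\ge1$ and $k\ge0$ be integers, and put $s=2\varepsilon_0+2$. If $\max K-\min K\ge(n+\lambda)(s+2)^{k+2}$, then some poison set $P$ satisfies
> $$m(K\cup P,2^i\varepsilon_0)\ge2^{k-i}\left\lfloor\frac{\lambda}{2^ks}\right\rfloor\quad\text{for all }0\le i\le k.$$

*Proof.* Let $C_0=\{0,\dots,s-1\}$ and $C_{i+1}=C_i\cup(C_i+(s+1)w_i)$, where $w_i=(s-1)(s+2)^i$ is the span of $C_i$. The key range contains $n+\lambda$ disjoint windows of $(s+2)^{k+2}$ integers, and at least $\lambda$ of them avoid $K$. Place a copy of $C_k$ at the start of $\lfloor\lambda/(2^ks)\rfloor$ such windows.

Each copy consists of $2^{k-i}$ copies of $C_i$. Each of these has $2^is$ keys, and the next key is at distance at least $(s+1)w_i$ from its first key. Since

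$$2^is-1-\frac{2^is}{s+1}>2^is-1-2^i\ge2\cdot2^i\varepsilon_0,$$

Lemma 2 forces a segment to end in every copy of $C_i$. ∎

For evenly spaced $K$, Lemma 1(d) gives $\mathrm{OPT}(\varepsilon)\le3+\lambda/(2\varepsilon)$. As $\lambda$ grows, Theorem 6 is therefore within a factor $1+1/\varepsilon_0+o(1)$ of optimal at all $k+1$ values.

**Comparison with reported results.** The Uniform dataset of [2] has $n=2\cdot10^8$ keys scaled to $[0,2^{63}]$. With $\lambda=2\cdot10^7$, $\varepsilon_0=16$, and $k=3$, Theorem 6 needs only a range of $2^{54}$. The table compares its guarantee with the segment counts in [2, Table 6]. The last column is the smallest ratio of an entry to the bold entry in the same column.

| Poison set | $\varepsilon=16$ | $\varepsilon=32$ | $\varepsilon=64$ | $\varepsilon=128$ | Worst ratio |
|---|---|---|---|---|---|
| PGM-attack for 16 | **930K** | 193K | 69K | 28.1K | 34% |
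| PGM-attack for 32 | 588K | **391K** | 79.8K | 27.3K | 33% |
| PGM-attack for 64 | 403K | 243K | **177K** | 36.7K | 43% |
| PGM-attack for 128 | 303K | 154K | 111K | **83.7K** | 33% |
| Theorem 6 (proved lower bound) | 588K | 294K | 147K | 73.5K | 63% |

The guarantee ignores segments caused by legitimate keys. It is therefore less informative on datasets whose clean index is already large.

## 6 Related Work

### 6.1 Size of PLA-Based Indexes

Ferragina and Vinciguerra [1] give the worst-case bound $n/(2\varepsilon)$. For random gaps, the segment count is of order $n/\varepsilon^2$ [4], and Chen and Zhang [5] determine the constant. Other work bounds the bits needed to store a PLA [6] and the query time attainable with a given number of pieces [7]. These results concern one accuracy level at a time. Theorem 5 constrains the counts of an arbitrary key set jointly across levels.

### 6.2 Attacks on Learned Indexes

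Poisoning was first studied for least-squares models [8, 9], and algorithmic complexity attacks have been developed for ALEX [10]. The closest work is [2]. It formulates segment maximization, exploits the fact that a poison key raises the error by at most $1/2$, and evaluates mismatched parameters experimentally. We know of no earlier guarantee or impossibility result for attacking all values of $\varepsilon$ at once.

### 6.3 Multiscale Approximation

Section 4 uses classical ideas from analysis. Square-summability of deviations from linearity goes back to Dorronsoro [11] and Jones [12]. Inequality (9) in the appendix is the standard dyadic estimate behind the summation conditions of Fefferman, Kenig, and Pipher [13] and Buckley [14]; see also [15]. Adaptive bisection is due to Birman and Solomjak [16]. The distribution of poison keys in Theorem 4 is a stopped multiplicative cascade [17], with signs chosen against the legitimate keys.

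## 7 Discussion

**Secrecy as a defense.** At a constant poisoning rate on compressible keys, hiding $\varepsilon$ gains an unbounded factor exactly when $\log 2g=o(\log E)$. This is the case in which the key domain leaves the attacker little room. A defender can of course still reduce the absolute segment count by raising $\varepsilon$. The price compares attacks at the same $\varepsilon$.

**Limitations.** The constants in Theorems 1 and 4 are large, so these theorems describe growth rates rather than practical losses. We ran no experiments. All results concern distinct keys and the bottom-level segment count.

**Intermediate rates.** We determine the price at constant poisoning rates and in the worst case over all rates. Its exact dependence on $\lambda/n$ between these regimes remains open.

## 8 Conclusion

A single poison set can come within a factor $O(\log E/\log\log E)$ of the optimal attack on the PGM-index at every error parameter up to $E$, and no better general guarantee is possible. At a constant poisoning rate on compressible keys, the loss is $\Theta(\sqrt{1+\log E/\log 2g})$. In this regime, the protection offered by a hidden error parameter is determined by how much room the key universe leaves.

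## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) Take an optimal PLA. The intervals are the convex hulls of its segments, the gaps between them, and the two outer rays. On gaps and rays, $r_X$ is constant. Suppose $x$ lies between the keys of ranks $i$ and $i+1$ in a segment with line $\ell$. Then $r_X(x)=i$ and $\ell(x)\in[i-\varepsilon,i+1+\varepsilon]$. Hence $\ell-\frac12$ is within $\varepsilon+\frac12$ of $r_X$ on the whole hull.

(b) None of the $N$ intervals lies in a single piece of (a). Each therefore contains one of the at most $2m(X,\varepsilon)$ cut points.

(c) To insert or delete one key, split the segment at that position and shift the later lines by one. Give an inserted key its own segment. Repeat for each element of $X\triangle X'$.

(d) The function $r_X-r_{X'}$ has a jump of size one at each point of $X\triangle X'$. Start a new interval at every $2k$-th jump. On each interval, this function is within $k-\frac12$ of a constant. Refine this partition with the partition from (a) for $X'$. There are at most $2m(X',\varepsilon)+1+|X\triangle X'|/(2k)$ pieces, and on each of them $r_X$ is within $\varepsilon+k$ of a line.

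(e) Since $r_{X\cup X'}=r_X+r_{X'}$, take the common refinement of the two partitions from (a) and add the lines. ∎

### A.2 Proof of Theorem 1

Let $d$ be the least positive integer with $d(2^d-1)\ge\log_2(E+1)$. Then $2^d=O(\log E/\log\log E)$. Put

$$\rho=2^{d+3},\qquad R=2^{d+12}.$$

We show that $\Pi_E\le112R$ in six steps.

**1. The cost of a segment.** Set $m(K,\varepsilon)=\infty$ for $\varepsilon<0$. For $\varepsilon\in[E]$, let $t(\varepsilon)$ be the least positive integer $t$ with

$$m(K,\varepsilon-t)\ge\lambda/t.$$

Then $t(\varepsilon)\le\varepsilon+1$, and $t(\varepsilon)$ is non-decreasing in $\varepsilon$.

If $m(K,\varepsilon)\ge4\lambda$, Lemma 1(c) shows that every poison set is within a factor of $3$ of optimal at $\varepsilon$. Otherwise, we claim that $\mathrm{OPT}(\varepsilon)\le7\lambda/t$, where $t=t(\varepsilon)$. For $t=1$, this follows from Lemma 1(c). For $t\ge2$, minimality gives $m(K,\varepsilon-t+1)<\lambda/(t-1)$. Lemma 1(d) then yields $\mathrm{OPT}(\varepsilon)\le3.5\lambda/(t-1)\le7\lambda/t$.

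It therefore suffices to construct a poison set $P$ with

$$m(K\cup P,\varepsilon)\ge\frac{\lambda}{16R\,t(\varepsilon)}\quad\text{for all }\varepsilon\in[E]. \tag{5}$$

**2. Easy values and jobs.** Call $\varepsilon$ *easy* if either of the following holds.

- (i) $\lambda/t(\varepsilon)<2R$.
- (ii) Some $\varepsilon'\in[E]$ has $t(\varepsilon')\le\rho\,t(\varepsilon)$ and $\varepsilon'\ge\varepsilon+2t(\varepsilon')$.

Every poison set satisfies (5) at an easy value. In case (i), this is because $m\ge1$. In case (ii), write $t'=t(\varepsilon')$. Lemma 1(d), with $X=K$ and $X'=K\cup P$, gives

$$\frac{\lambda}{t'}\le m(K,\varepsilon'-t')\le m(K,\varepsilon+t')\le3m(K\cup P,\varepsilon)+\frac{\lambda}{2t'}.$$

Hence $m(K\cup P,\varepsilon)\ge\lambda/(6\rho\,t(\varepsilon))$, which implies (5).

Call the other values *hard*. If there are none, take $P=\emptyset$. Otherwise let $\varepsilon_1$ be the least hard value. Let $\varepsilon_{j+1}$ be the least hard value with $t(\varepsilon_{j+1})>\rho\,t(\varepsilon_j)$, for as long as one exists. This defines jobs $j=1,\dots,J$. Write $t_j=t(\varepsilon_j)$. Since $\rho^{J-1}\le E+1$, we have $J\le2^d$.

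Assign each hard $\varepsilon$ to the last job with $\varepsilon_j\le\varepsilon$. Because $\varepsilon_j$ fails (ii),

$$t_j\le t(\varepsilon)\le\rho t_j\qquad\text{and}\qquad\varepsilon<\varepsilon_j+2t(\varepsilon). \tag{6}$$

Define the depth of job $j$ by

$$d_j=\min\{d,\lfloor\log_2(\lambda/(Rt_j))\rfloor\}\ge1.$$

Every $\varepsilon$ assigned to job $j$ satisfies

$$t(\varepsilon)\le2^{d_j+3}t_j. \tag{7}$$

If $d_j=d$, this is part of (6). Otherwise $2^{d_j}t_j>\lambda/(2R)\ge t(\varepsilon)$, since $\varepsilon$ fails (i).

**3. Cells.** For each job $j$, we find $\lfloor\lambda/(2t_j)\rfloor$ disjoint compact intervals, called *cells*. Each cell $I$ contains at least $t_j$ free slots and satisfies

$$\operatorname{err}(r_K;I)\ge\varepsilon_j-2t_j. \tag{8}$$

If $\varepsilon_j<2t_j$, then (8) is automatic. Take the hulls of disjoint groups of $t_j$ successive free slots. There are enough groups because $f\ge\lambda$.

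Otherwise let $w=\varepsilon_j-t_j\ge t_j$. The greedy PLA of $K$ at error $w$ has at least $\lambda/t_j$ segments. Let $s_1<s_2<\cdots$ be their first keys, and take the cells $[s_{2i-1},s_{2i}]$. By greediness, no line fits the keys of a cell within $w$, which gives (8). On these keys, $r_K(x)-x$ varies by exactly the number of free slots in the cell. That number must exceed $2w$, since otherwise a line of slope one would fit.

**4. Initial placement.** For job $j$, put

$$N_j=\left\lfloor\frac{\lambda}{Rt_j2^{d_j}}\right\rfloor\ge\frac{\lambda}{2Rt_j2^{d_j}},\qquad Q_j=R\,2^{d_j-1},\qquad M_j=2^{d_j+7}t_j.$$

Since $N_jQ_j\le\lambda/(2t_j)$, we can form $N_j$ disjoint groups of $Q_j$ successive cells. Call their hulls the *roots* of job $j$. The roots of one job are disjoint, but roots of different jobs may overlap.

Give each root of job $j$ its own $M_j$ poison keys, placed inside it. To avoid collisions, number all free slots from left to right, and let job $j$ use only the numbers congruent to $j$ modulo $J$. This is possible because a root contains at least $Q_jt_j\ge JM_j$ successive free slots. The total number of poison keys is

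$$|P|=\sum_jN_jM_j\le128J\lambda/R\le\lambda/32.$$

**5. Rearrangement.** Process the jobs in the order $J,J-1,\dots,1$. Stage $j$ moves only the keys of job $j$, each within its own root. It preserves $|P|$ and changes the rank function by at most $M_j$ at any point. All stages after stage $j$ therefore change the rank function by at most

$$\sum_{i<j}M_i\le16\rho\sum_{i<j}t_i\le\frac{16\rho}{\rho-1}\,t_j<18t_j.$$

We now describe stage $j$, writing $t=t_j$. Call a cell *clean* if it contains at most $t/2$ poison keys at the start of the stage. Call a root *good* if at least half of its cells are clean. At most $2|P|/t\le\lambda/(16t)$ cells are not clean, so at most $\lambda/(4Rt2^{d_j})$ roots are not good. Hence at least $\lambda/(4Rt2^{d_j})$ roots are good.

A *gadget* of height $0$ is a sequence of $256$ clean cells. A gadget of height $h\ge1$ is a left-to-right sequence

$$I_1,\ G_1,\ G_2,\ I_2,\ G_3,\ G_4,\ I_3,$$

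where the *pins* $I_i$ are clean cells and the $G_i$ are gadgets of height $h-1$. It uses $257\cdot4^h-1$ cells. A good root has at least $Q_j/2\ge1024\cdot4^{d_j}$ clean cells, so it contains a gadget of height $d_j$.

In every good root, remove its own $M_j$ keys and distribute them down this gadget. A gadget of height $h$ that receives keys is called *active*. It receives $\mu_h=2^{h+7}t$ keys and handles them as follows.

- If $h=0$, it places them in unoccupied free slots of its cells. There are at least $256\cdot t/2=\mu_0$ such slots.
- If $h\ge1$, it divides them equally either between $G_1$ and $G_2$ or between $G_3$ and $G_4$.

We make these choices from the top down. Once an active gadget has made its choice, the rank function on its three pins is fixed for the rest of the stage. The two options give rank functions that agree on $I_1\cup I_3$ and differ by $\mu_h$ on $I_2$.

A pin receives no new keys, so it holds at most $t/2$ poison keys. Their contribution to the rank function on the pin is within $t/4$ of a constant. By (8), each pin thus has error at least $\varepsilon_j-3t$. We choose the option with the larger error on the union of the pins. By Lemma 3, this error is at least $\varepsilon_j-3t+\mu_h/4$.

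After all later stages, the hull $I$ of every active gadget of height $h\ge1$ in job $j$ therefore satisfies

$$\operatorname{err}(r_{K\cup P};I)\ge\varepsilon_j-21t_j+\mu_h/4.$$

**6. Counting.** Let $\varepsilon$ be a hard value assigned to job $j$, and write $t=t_j$. Choose the least $h\ge1$ with $t(\varepsilon)\le2^{h+3}t$. By (7), $h\le d_j$. By minimality and (6), $2^ht\le2t(\varepsilon)$.

We have $\mu_h\ge256t$ and $\mu_h\ge16t(\varepsilon)$, so $\mu_h/4\ge32t+2t(\varepsilon)$. By (6), the hull of every active gadget of height $h$ has error at least

$$\varepsilon_j+2t(\varepsilon)+11t>\varepsilon+\tfrac12.$$

These hulls are disjoint, and their number is at least

$$\frac{\lambda}{4Rt2^{d_j}}\cdot2^{d_j-h}\ge\frac{\lambda}{8R\,t(\varepsilon)}.$$

Lemma 1(b) now gives (5).

The construction needs the greedy PLAs of $K$ at errors $0,\dots,E$, and it handles $O(\lambda)$ cells. A free slot with a given number is found by binary search in $K$. Each choice in Step 5 compares two linear programs with three variables and $O(n+\lambda)$ constraints. The number of operations is thus polynomial in $n$, $\lambda$, and $E$. ∎

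### A.3 Proof of Theorem 4

If $\lambda<16$, the claim follows from $m\ge1$. Assume $\lambda\ge16$.

**1. Construction.** Let $M=\min\{\lfloor\lambda/16\rfloor,\lfloor16E/\beta\rfloor\}$, and let $S$ be the least power of two with $S\ge8gM$. Take $\lfloor\lambda/(16M)\rfloor$ disjoint blocks of $S$ successive free slots as roots. They exist because $S<16gM$. Give each root *mass* $M$. The total mass $W$ lies in $[\lambda/32,\lambda/16]$.

A block $Q$ with $|Q|$ slots and mass $\mu$ is *small* if $\beta\mu\le8E_0$, and *crowded* if $\mu>|Q|/2$. A small or crowded block is a leaf, and we place $\mu$ poison keys anywhere in it.

Any other block is split into two halves of $|Q|/2$ slots. They receive masses $a=\lfloor(1+\beta)\mu/2\rfloor$ and $\mu-a$, in an order chosen below. Since $\beta\mu>8$, these masses equal $(1\pm\gamma)\mu/2$ for some $0\le\gamma\le\beta$. They lie in $[\mu/4,3\mu/4]$, and they fit in the halves because $\mu\le|Q|/2$.

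We choose the orders from the top down. Consider the three points located $1/3$ before the first slot of $Q$, $1/3$ after the last slot of its left half, and $1/3$ after its last slot. The ranks at these points do not depend on later choices. The two orders give the same outer ranks, and middle ranks that differ by $2a-\mu\ge\beta\mu-2$. By Lemma 3 with $w=0$, we can choose an order such that the hull $I_Q$ of the three points satisfies

$$\operatorname{err}(r_{K\cup P};I_Q)\ge(\beta\mu-2)/4.$$

Disjoint blocks have disjoint intervals $I_Q$.

**2. Crowded leaves hold at most half of the mass.** A block that is split at depth $i$ satisfies $8E_0<\beta\mu\le16E(3/4)^i$. Hence every leaf has depth at most $H$.

Give a block the potential $\mu^2/|Q|$. The roots have total potential at most $W/(8g)$, and splitting a block multiplies its potential by $1+\gamma^2$. The leaves thus have total potential at most

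$$e^{\beta^2H}\,W/(8g)\le W/4.$$

The mass of a crowded leaf is at most twice its potential. Crowded leaves therefore hold mass at most $W/2$, and small leaves hold mass at least $W/2$.

**3. Counting.** Fix $\varepsilon\in[E_0,E]$. Suppose first that $\beta M\le8\varepsilon$. Since $\beta\lfloor16E/\beta\rfloor>8E$, we must have $M=\lfloor\lambda/16\rfloor\ge\lambda/32$. Then $\beta\lambda/\varepsilon\le256$, and the claim follows from $m\ge1$.

Now suppose $\beta M>8\varepsilon$. A child has at least a quarter of its parent's mass, so every small leaf has a split ancestor with $8\varepsilon<\beta\mu\le32\varepsilon$. The maximal split blocks with this property are disjoint and hold mass at least $W/2$. There are therefore at least

$$\frac{\beta W}{64\varepsilon}\ge\frac{\beta\lambda}{2048\varepsilon}$$

of them. Each has error greater than $2\varepsilon-\frac12\ge\varepsilon+\frac12$ on $I_Q$. Lemma 1(b) completes the proof. ∎

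### A.4 Proof of Theorem 5

Let $D=N\ln(\mathrm{AM}/\mathrm{GM})$, which is the sum of $\ln(\mathrm{AM}/\text{gap})$ over all gaps. The proof does not use integrality. Append gaps of length $\mathrm{AM}$ until the number of gaps is a power of two $N'<2N$. This changes neither $\mathrm{AM}$ nor the sum $D$, and it cannot decrease $m(X,\varepsilon)$.

Write the keys as $x_0<\dots<x_{N'}$. For a dyadic index interval $Q=[a,b]\subseteq[0,N']$, put $|Q|=b-a$. If $|Q|\ge2$, let $Q_-$ and $Q_+$ be its halves, and define $\gamma_Q\in(-1,1)$ by

$$x_{(a+b)/2}-x_a=\tfrac12(1+\gamma_Q)(x_b-x_a).$$

**1. Imbalances.** Let $\Phi(Q)=|Q|\ln((x_b-x_a)/|Q|)$. Then

$$\Phi(Q)-\Phi(Q_-)-\Phi(Q_+)=-\tfrac12|Q|\ln(1-\gamma_Q^2)\ge\tfrac12|Q|\gamma_Q^2.$$

Summed over all $Q$ with $|Q|\ge2$, the left side telescopes to $D$. Thus

$$\sum_Q|Q|\gamma_Q^2\le2D. \tag{9}$$

**2. Chord errors.** Let $c_Q$ be the maximum vertical distance from the points $(x_i,i)$, $i\in Q$, to the chord through $(x_a,a)$ and $(x_b,b)$. It is zero when $|Q|=1$. The chord of either half agrees with the chord of $Q$ at one end and differs from it by $|Q||\gamma_Q|/2$ at the other. Hence

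$$c_Q\le\tfrac12|Q||\gamma_Q|+\max\{c_{Q_-},c_{Q_+}\}.$$

Using $(u+v)^2\le3u^2+\frac32v^2$, we get

$$\frac{c_Q^2}{|Q|}\le\frac34|Q|\gamma_Q^2+\frac34\left(\frac{c_{Q_-}^2}{|Q_-|}+\frac{c_{Q_+}^2}{|Q_+|}\right).$$

Sum over $Q$, apply (9), and move the last terms to the left. This gives

$$\sum_Q c_Q^2/|Q|\le6D. \tag{10}$$

**3. Segments.** Starting from $[0,N']$, bisect an interval whenever $c_Q>\varepsilon$. The resulting chords form a PLA, once each shared endpoint is assigned to one side. Therefore

$$m(X,\varepsilon)-1\le B_\varepsilon:=|\{Q:c_Q>\varepsilon\}|.$$

Let $T_\varepsilon=\sum_{Q:\,c_Q>\varepsilon}1/|Q|$. For any $s>0$, at most $2N'/s$ dyadic intervals have $|Q|>s$, so $B_\varepsilon\le sT_\varepsilon+2N'/s$. Optimizing $s$ gives $B_\varepsilon^2\le8N'T_\varepsilon$.

The squares of the powers of two below $c_Q$ sum to at most $\frac43c_Q^2$. By (10),

$$\sum_{\varepsilon\in\{1,2,4,\dots\}}\varepsilon^2B_\varepsilon^2\le8N'\cdot\frac43\sum_Q\frac{c_Q^2}{|Q|}\le64N'D\le128N^2\ln\frac{\mathrm{AM}}{\mathrm{GM}}.\qquad∎$$
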